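# A short proof of finite-time average consensus with positive diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendrickx, Shi and Johansson showed that, on any $n$-node graph containing a bidirectional spanning tree, average consensus is reached by at most $n(n-1)/2$ stochastic matrices with positive diagonals that are consistent with the graph. We give a short proof of this theorem based on a sign argument. For $n\ge 2$, a careful choice of one edge in the proof lowers the bound to $2n-3$. We also show that a star requires $2n-3$ such matrices.

## I. Introduction

In a linear consensus algorithm, the agents of a network repeatedly replace their values by convex combinations of the values they can observe. Agreement is usually obtained only in the limit, but suitably chosen time-varying weights can make it exact after finitely many steps. If agents may discard their own values, it suffices to collect the average at one node of a spanning tree and copy it to the others, as in the gather-and-distribute scheme of Georgopoulos [1]. The number of steps is then at most twice the diameter of the graph; see also [2], [3].

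Copying is forbidden when every agent must keep a positive weight on its own value. Hendrickx, Shi and Johansson [4, Theorem 1] proved that $n(n-1)/2$ steps nevertheless suffice on every connected undirected graph with $n$ nodes. They attach one leaf at a time to a subtree already at consensus. For each new leaf, they sort the nodes into layers, prescribe separate trajectories for the leaves and the inner nodes of each layer, and check by a second induction that these trajectories are feasible. As noted in [4], finite-time averaging also follows from an earlier algorithm of Ko and Gao [5] (see also [6]), in which sum-preserving exchanges deliver the exact average to the nodes one after another.

The proof given here needs no prescribed trajectory and no schedule of exchanges. We cut an edge of a spanning tree and average the two sides separately. If the ends of that edge then keep swapping their values while every other node copies its parent, the deviations from the global average come to alternate in sign along the tree. Signs survive the addition of a small positive diagonal, and one more step cancels a vector with alternating signs.

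Several ingredients come from earlier work. The inductive reduction to a single two-valued vector is used in [4], where the edge always ends at a leaf. Averaging two groups and then merging them is a familiar recursion, used for gossip algorithms in [7, Section 2.4], and copying along a tree is the usual broadcast, as in [1]. Alternating signs appear in the proof of [4, Proposition 2] as a necessary condition for consensus. Our contribution is to produce these signs by iterating one perturbed copying matrix. This also leads to the optimal worst-case bound $2n-3$, which to our knowledge is new.

We use the model of [4]. Let $\mathcal G=(V,E)$ be a graph with $V=\{1,\dots,n\}$. Write $\mathbf 1$ for the all-ones vector and $'$ for transposition. An undirected edge is regarded as a pair of opposite directed edges, and a *bidirectional tree* is a tree formed by such pairs.

**Definition 1.** A matrix $A\in\mathbb R^{n\times n}$ is *admissible* if it

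- is stochastic: $A\ge 0$ entrywise and $A\mathbf 1=\mathbf 1$;
- has a positive diagonal: $A_{ii}>0$ for all $i$;
- is consistent with $\mathcal G$: $A_{ij}=0$ whenever $i\ne j$ and $(j,i)\notin E$.

**Definition 2.** Admissible matrices $A_1,\dots,A_T$ achieve *consensus* if $A_T\cdots A_1$ has rank one. They achieve *average consensus* if $A_T\cdots A_1=\frac1n\mathbf 1\mathbf 1'$, that is, if the iteration $x(t)=A_tx(t-1)$ ends, for every $x(0)$, with all nodes holding the average of $x(0)$.

Section II proves the theorem of [4] and then the linear bound. Section III gives the matching lower bound for stars, and Section IV lists some remaining questions. None of the proofs relies on a cited result.

## II. Undirected graphs

**Theorem 1** (Hendrickx, Shi and Johansson [4]). *On every $n$-node graph with a bidirectional spanning tree, and hence on every connected undirected graph with $n$ nodes, average consensus is achieved by some sequence of at most $n(n-1)/2$ admissible matrices.*

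Edges may be left unused, so we assume throughout this section that $\mathcal G$ is itself a bidirectional tree. We first show how to send one vector to zero.

**Lemma 1.** *Let $uv$ be an edge such that every node is within distance $d$ of $u$ or $v$, and let $z\in\mathbb R^n$ satisfy $z_uz_v<0$. Then $BA^dz=0$ for some admissible matrices $A$ and $B$.*

*Proof.* Put $p(u)=v$ and $p(v)=u$. For any other node $i$, let $p(i)$ be its neighbor on the path towards the edge $uv$. Define the matrix $P$ by $(Px)_i=x_{p(i)}$. For every $i$, the iterate $p^d(i)$ is one of $u,v$, and $p^{d+1}(i)$ is the other. The vector $y=P^dz$ therefore satisfies

$$
y_i\,y_{p(i)}<0\qquad\text{for all } i.
$$

By continuity, these strict inequalities still hold for $y=A^dz$, where $A=\varepsilon I+(1-\varepsilon)P$ and $\varepsilon>0$ is small enough. For this $y$ and each $i$, there is thus a $\beta_i\in(0,1)$ with $\beta_iy_i+(1-\beta_i)y_{p(i)}=0$. Define $B$ by $(Bx)_i=\beta_ix_i+(1-\beta_i)x_{p(i)}$. Then $A$ and $B$ are admissible, and $By=0$. ∎

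*Proof of Theorem 1.* We use induction on $n$. No step is needed for $n=1$. For $n\ge2$, delete any edge $uv$. This leaves two trees, with node sets $V_u\ni u$ and $V_v\ni v$ of sizes $n_u$ and $n_v$. By induction, each can be averaged in at most $(n-1)(n-2)/2$ steps. Run the two sequences simultaneously, padding the shorter with identity matrices.

The state now equals some $a$ on $V_u$ and some $b$ on $V_v$, and the average of $x(0)$ is $\mu=(n_ua+n_vb)/n$. The state can thus be written as

$$
\mu\mathbf 1+\frac{a-b}{n}\,z,
\qquad\text{where}\qquad
z_i=\begin{cases}\ \ n_v, & i\in V_u,\\ -n_u, & i\in V_v.\end{cases}
$$

The vector $z$ does not depend on $x(0)$. Lemma 1 with $d=n-2$ gives $n-1$ admissible matrices whose product sends $z$ to $0$. They fix $\mathbf 1$, so they bring the state to $\mu\mathbf 1$. The total number of steps is at most $(n-1)(n-2)/2+(n-1)=n(n-1)/2$. ∎

Replacing $n_u$, $n_v$ and $n$ by total weights in the expressions for $\mu$ and the state gives any weighted average with positive weights, an extension also mentioned in [4].

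The edge $uv$ was arbitrary in the proof above. Choosing it to split the tree as evenly as possible makes the bound linear.

**Proposition 1.** *For $n\ge2$, Theorem 1 holds with $2n-3$ in place of $n(n-1)/2$.*

*Proof.* One step suffices for $n=2$. For $n\ge3$, repeat the induction above, choosing $uv$ so that the size $m$ of the smaller side is as large as possible. Say $|V_u|=m$.

We claim that Lemma 1 applies with $d=m$. All nodes of $V_u$ are within distance $m-1$ of $u$. Suppose that some node of $V_v$ is at distance more than $m$ from $v$, and consider deleting the first edge of the path from $v$ to that node instead of $uv$. One side would contain $V_u\cup\{v\}$, and the other would contain at least $m+1$ nodes of the path. This contradicts the choice of $uv$ and proves the claim.

The larger side has $n-m\ge2$ nodes, so by induction both sides are averaged within $2(n-m)-3$ steps. Lemma 1 adds $m+1$ steps, for a total of at most $2n-m-2\le 2n-3$. ∎

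## III. Star graphs

We now show that no bound depending only on $n$ can improve on Proposition 1, even if the common value is not required to be the average.

**Proposition 2.** *On the undirected star with $n\ge2$ nodes, every sequence of admissible matrices achieving consensus has at least $2n-3$ terms.*

*Proof.* Let $c$ be the center, and call the other nodes leaves. In an admissible matrix $A$, the row of a leaf $i$ vanishes outside columns $i$ and $c$, and $A_{ii}>0$. The $n-1$ leaf rows are therefore linearly independent. We use two further facts.

(a) If $Ay=0$ and $y\ne0$, then $y_i=-(A_{ic}/A_{ii})\,y_c$ for every leaf $i$. Hence $y_c\ne0$ and $y_cy_i\le0$ for every leaf $i$.

(b) If $A$ is singular, then row $c$ is a linear combination of the leaf rows. Column $i$ shows that the coefficient of row $i$ is $\lambda_i=A_{ci}/A_{ii}\ge0$. Every $y$ in the range of $A$ thus satisfies $y_c=\sum_{i\ne c}\lambda_iy_i$.

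No nonzero vector $y$ can lie both in the kernel of an admissible matrix and in the range of a singular admissible matrix, because (a) and (b) would give

$$
0<y_c^2=\sum_{i\ne c}\lambda_i\,y_cy_i\le0 .
$$

Now let $A_1,\dots,A_T$ achieve consensus, and put $M_t=A_t\cdots A_1$ and $M_0=I$. Each $A_t$ has rank at least $n-1$, so the rank of $M_t$ drops by at most one per step. It must therefore drop at $n-1$ different steps. If it dropped at both $t$ and $t+1$, then $A_t$ would be singular and $A_{t+1}$ would annihilate a nonzero vector in the range of $M_t$, which is contained in the range of $A_t$. We have just excluded this. Any two drops are thus separated by another step, and $T\ge(n-1)+(n-2)=2n-3$. ∎

## IV. Conclusions and open questions

The theorem of Hendrickx, Shi and Johansson follows from a single induction, in which two averaged subtrees are merged by iterating one matrix and then applying a second. With a balanced cut, the construction takes at most $2n-3$ steps, and this is the exact worst case over connected undirected graphs with $n\ge2$ nodes.

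As in [4], the matrices are not required to be doubly stochastic, and many nodes may update at once. Proposition 1 therefore gives no bound for the sum-preserving model of [5], [6]. One may ask for the exact worst case when the admissible matrices must also be doubly stochastic. Another question is how the minimum number of steps on a given tree depends on its shape.
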